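# Exact Smooth Reformulations of Convex Mixed-Integer Nonlinear Programs with Partial Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a convex mixed-integer nonlinear program that is differentiable only in its continuous variables can be rewritten exactly with continuously differentiable convex functions, keeping the Slater condition. For finitely many discrete assignments the answer is yes, and for binary variables no additional constraint is needed. For discrete variables in $\{0,\dots,N\}^p$ with $N\ge2$ and at least one continuous variable, the worst-case number of smooth constraints needed for one epigraph, without auxiliary variables, lies between $N^p/13$ and $N^p-1$. It equals $2^p-1$ if $N=2$ and $\lfloor N/2\rfloor$ if $p=1$. For $p=1$ and data that are real analytic in $n$ continuous variables, it equals $\min\{2^{n+1},\lfloor N/2\rfloor\}$. A lower bound exponential in $p$ persists when auxiliary continuous variables are allowed.

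**Keywords** MINLP · Outer approximation · Partial differentiability · Convex extension · Extended formulation

**Mathematics Subject Classification** 90C11 · 90C25 · 26B25

## 1 Introduction

The outer approximation (OA) method solves a convex mixed-integer nonlinear program (MINLP) by alternating between continuous subproblems and mixed-integer linear master programs. Its classical convergence theory [1–3] requires continuously differentiable functions and a constraint qualification. Wei and Ali [4] proved that *partial differentiability* is enough: if the functions are differentiable in the continuous variables for each discrete assignment, then gradients may be replaced by arbitrary subgradients. Fully nonsmooth problems are treated in [5–7], and the role of the constraint qualification is examined in [8].

A MINLP does not depend on the values of its functions between the discrete assignments. One may therefore ask whether the class in [4] is really larger than the classical one. Can the functions be changed between the assignments so that the same problem becomes smooth? If one function has to be replaced by several, how many are needed?

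Smooth reformulations are known for particular functions, such as perspectives with binary indicators [9] and standard nonsmooth atoms [10]. The closest general results concern convex interpolation. Carnicer [11] proved that strictly convex finite data have smooth convex interpolants. Azagra and Mudarra [12] characterized when prescribed values *and gradients* on a compact set extend to a convex $C^1$ function. They also observed that $|y|$, restricted to five suitable points, has no such extension. In our problem the gradients in the discrete variables are not prescribed, and a single extension may not exist. To our knowledge, the number of functions needed has not been studied.

We prove that every problem in the class of [4] with finitely many assignments has an exact smooth reformulation. For binary variables it has the same number of constraints. For general integer variables in a cube, and at least one continuous variable, the worst-case number of constraints per function is the volume of the cube, up to an absolute constant. For one integer variable we find the exact number, which is different for $C^\infty$ and for analytic data. Our smoothing lemma adapts the method of [12]. Our bound for auxiliary variables uses the algebraic independence argument of Fiorini, Rothvoß and Tiwary [13].

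## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\#S$ for the cardinality of $S$. The *tangent* of a differentiable function $G$ at $z$ is the affine function $G(z)+\langle\nabla G(z),\cdot-z\rangle$. Recall that a differentiable convex function on $\mathbb R^d$ is $C^1$. The first lemma is a standard observation.

**Lemma 2.1** *Let $G$ be convex and $C^1$, and let $z=\sum_j\mu_jz_j$ be a convex combination with positive weights. If $G(z_j)\le0=G(z)$ for all $j$, then $G(z_j)=0$, and $G$ has the same tangent at $z_j$ as at $z$.*

*Proof* Let $T$ be the tangent at $z$. Then $T(z_j)\le G(z_j)\le0$ and $\sum_j\mu_jT(z_j)=0$. Hence $T(z_j)=G(z_j)=0$, and $z_j$ minimizes $G-T$. □

The next lemma is a one-sided form of the construction in [12].

**Lemma 2.2** *Let $K\subset\mathbb R^d$ be nonempty and compact, let $\varphi:K\to\mathbb R$ be continuous, and let $\omega:\mathbb R^d\to\mathbb R$ be convex with $\omega\le\varphi$ on $K$. Suppose that $\omega$ is differentiable at every point of $C:=\{z\in K:\omega(z)=\varphi(z)\}$. Then some convex $C^1$ function $F$ on $\mathbb R^d$ satisfies $\omega\le F\le\varphi$ on $K$.*

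*Proof* With the convention $\operatorname{dist}(z,\emptyset)=\infty$, put
$$\rho(z):=\min\Big\{\operatorname{dist}(z,C)^2,\ \min_{z'\in K}\big(\varphi(z')-\omega(z')+|z-z'|\big)\Big\}.$$
This function is continuous and nonnegative, vanishes exactly on $C$, and is at most $\varphi-\omega$ on $K$. A partition of unity gives a $C^\infty$ function $\psi_0$ on $\mathbb R^d\setminus C$ with $\omega\le\psi_0\le\omega+\rho$. Set $\psi_0:=\omega$ on $C$. The same inequalities show that $\psi_0$ is differentiable at the points of $C$ as well.

The function $\psi:=\psi_0+\operatorname{dist}(\cdot,\operatorname{conv}K)^2$ is differentiable and grows superlinearly. Its convex envelope $F$ satisfies $\omega\le F\le\psi$, and $\psi\le\varphi$ on $K$. By superlinear growth, every $z$ is a convex combination $\sum_j\mu_jz_j$ with $\mu_j>0$ and $F(z)=\sum_j\mu_j\psi(z_j)$ [14, Sect. X.1.5]. An affine function supporting $F$ at $z$ lies below $\psi$ and must equal $\psi$ at $z_1$, so its gradient is $\nabla\psi(z_1)$. Thus $\partial F(z)$ is a singleton. □

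Let $Y\subset\mathbb R^p$ be finite and let $h\in\mathbb R^Y$. A *minorant* of $h$ is an affine function $\ell$ on $\mathbb R^p$ with $\ell\le h$ on $Y$. It is *exact* at $y\in Y$ if $\ell(y)=h(y)$, and these points form its *contact set*. A family of minorants is *compatible* if any two members are equal or have disjoint contact sets. For $S\subset Y$, an *$S$-system* for $h$ is a compatible family $\ell=(\ell_s)_{s\in S}$ with $\ell_s$ exact at $s$.

Compatibility is not a closed condition. We therefore use the following form of Michael's theorem [15, Theorem 3.1‴]: a lower semicontinuous map from a metric space to the nonempty convex subsets of $\mathbb R^d$, not necessarily closed, has a continuous selection.

**Lemma 2.3** *On the set of all $h\in\mathbb R^Y$ that have an $S$-system, an $S$-system can be chosen continuously in $h$.*

*Proof* Let $\Gamma$ be the set of pairs $(h,\ell)$ such that $\ell$ is an $S$-system for $h$. When two pairs are added, the corresponding contact sets are intersected. Hence $\Gamma$ is a convex cone, and it remains to prove that its fibres are lower semicontinuous in $h$.

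Let $(h,\ell)\in\Gamma$ and $(h^j,\ell^j)\in\Gamma$ with $h^j\to h$. It suffices to find, along a subsequence, $S$-systems for $h^j$ that tend to $\ell$. We may assume that the relation $s\sim t$, defined by $\ell^j_s=\ell^j_t$, does not depend on $j$. Let $P$ be the polyhedral cone of pairs $(h',\ell')$ in which each $\ell'_s$ is a minorant of $h'$ exact at $s$, and $\ell'_s=\ell'_t$ whenever $s\sim t$. Then
$$P+\delta(h^j,\ell^j)\subset\Gamma\qquad(\delta>0).\tag{1}$$
Indeed, if the contact sets indexed by $s$ and $t$ meet for such a sum, then they meet for $(h^j,\ell^j)$, and so $s\sim t$.

The polyhedron $Q:=P+\mathbb R_+(h,\ell)$ contains $(h,\ell)$ and every $(h^j,\ell^j)$. The nonempty fibres of a polyhedron vary Lipschitz continuously, by Hoffman's bound [16]. Hence there are $(h^j,\tilde\ell^j)\in Q$ with $\tilde\ell^j\to\ell$. By (1) and the cone property of $\Gamma$, the family $(1-\delta_j)\tilde\ell^j+\delta_j\ell^j$ is an $S$-system for $h^j$ whenever $0<\delta_j<1$. It tends to $\ell$ if $\delta_j\to0$ fast enough. □

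## 3 Main Results

We consider the problem
$$\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0\ \ (i=1,\dots,m),\quad x\in X,\ y\in Y,\tag{2}$$
under the hypotheses of the finite convergence theorem of [4]:

(A1) *$X\subset\mathbb R^n$ is nonempty, compact and convex, $Y\subset\mathbb R^p$ is nonempty and finite, and $f,g_i:\mathbb R^n\times\mathbb R^p\to\mathbb R$ are convex.*

(A2) *For each $y\in Y$, the sections $f(\cdot,y)$ and $g_i(\cdot,y)$ are differentiable on $\mathbb R^n$.*

(A3) *For each $y\in Y$ that admits a feasible $x$, some $\hat x\in X$ satisfies $g_i(\hat x,y)<0$ for all $i$.*

The pure integer case $n=0$ is allowed. We treat one function at a time, and $f$ denotes any function satisfying (A1) and (A2). "Sections" always refers to $y\in Y$.

Let $\tau(f)$ be the least number of convex $C^1$ functions on $\mathbb R^n\times\mathbb R^p$ whose maximum equals $f$ on $X\times Y$. For lower bounds we allow more general reformulations. A *smooth description* of $f$ is a family of convex $C^1$ functions $G_1,\dots,G_k$ on $\mathbb R^n\times\mathbb R^p\times\mathbb R$ such that:

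(D1) for $(x,y,\eta)\in X\times Y\times\mathbb R$, one has $f(x,y)\le\eta$ if and only if $G_i(x,y,\eta)\le0$ for all $i$;

(D2) for every $y\in Y$, some $(x,\eta)\in X\times\mathbb R$ satisfies $G_i(x,y,\eta)<0$ for all $i$.

Let $\sigma(f)$ be the least such $k$. Clearly $\sigma(f)\le\tau(f)$. Condition (D2) is the Slater condition used by OA. Without it, the squared distance to the epigraph would be a description with $k=1$.

We bound $\tau$ from above and then $\sigma$ from below. Fix a closed ball $B$ with $X\subset\operatorname{int}B$, and set
$$h_a(y):=\min_{x\in B}\big(f(x,y)-\langle a,x\rangle\big),\qquad A:=\{\nabla_xf(x,y):(x,y)\in X\times Y\}.\tag{3}$$
The function $h_a(y)$ is convex in $y\in\mathbb R^p$ and continuous in $a\in\mathbb R^n$. The set $A$ is compact. Minorants of $h_a$ are always understood on $Y$.

**Lemma 3.1**

(i) *Let $\mathcal L$ be a nonempty compact set of pairs $(a,\ell)$ such that, for each $a$, the functions $\ell$ paired with $a$ form a compatible family of minorants of $h_a$. Then there is a convex $C^1$ function $F$ with $F\le f$ on $X\times Y$. Moreover, $F$ can be chosen equal to $f$ at every $(x,y)\in X\times Y$ for which $\mathcal L$ contains a pair with $a=\nabla_xf(x,y)$ and $\ell$ exact at $y$.*

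(ii) *If $\emptyset\ne S\subset Y$ and every $h_a$ has an $S$-system, then some convex $C^1$ function $F$ satisfies $F\le f$ on $X\times Y$ and $F=f$ on $X\times S$.*

*Proof* (i) Put $\omega(x,y):=\max_{(a,\ell)\in\mathcal L}(\langle a,x\rangle+\ell(y))$. Then $\omega\le f$ on $B\times Y$, with equality at the points named in the statement.

Suppose that $\omega=f$ at $(x,y)\in X\times Y$, and let $(a,\ell)$ attain the maximum there. Since $x\in\operatorname{int}B$, assumption (A2) gives $a=\nabla_xf(x,y)$, and then $\ell(y)=h_a(y)$. By compatibility the maximizing pair is unique. As $\mathcal L$ is compact, $\omega$ is differentiable at $(x,y)$. Lemma 2.2 now applies.

(ii) By Lemma 2.3 there are $S$-systems $(\ell_{a,s})_{s\in S}$ for $h_a$ that depend continuously on $a$. Apply (i) to $\{(a,\ell_{a,s}):a\in A,\ s\in S\}$. □

For $y\in Y$, let $\Phi(y)$ be the smallest face of $\operatorname{conv}Y$ containing $y$. Partition the points of $Y$ that are not vertices of $\operatorname{conv}Y$ into classes, so that within each class the faces $\Phi(y)$ are pairwise disjoint. Let $\chi(Y)$ be the least possible number of classes, with $\chi(Y):=1$ if all points are vertices.

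**Theorem 3.1** *Under* (A1) *and* (A2), *one has $\tau(f)\le\chi(Y)\le\#Y$. Moreover:*

(i) *$\tau(f)=1$ if $Y\subset\{0,1\}^p$;*

(ii) *$\tau(f)\le N^p-1$ if $Y=\{0,\dots,N\}^p$ and $N\ge2$;*

(iii) *$\tau(f)\le\lfloor N/2\rfloor$ if $Y=\{0,\dots,N\}$ and $N\ge2$.*

*Proof* Fix $a$ and $s\in Y$. Take an affine function supporting $h_a$ at $s$. Add to it an affine function that is nonpositive on $\operatorname{conv}Y$ and vanishes there exactly on $\Phi(s)$. The sum is a minorant that is exact at $s$ and has its contact set in $\Phi(s)$.

Consequently each class is covered by the contact sets of a compatible family. Any compatible family can also be enlarged to cover all vertices: for each uncovered vertex $v$, add a minorant with contact set $\{v\}$. Apply Lemma 3.1(ii) to each class together with the vertices, or to the vertices alone if there are no other points. This gives $\tau(f)\le\chi(Y)$ and (i).

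For (ii), classify the points by their residue in $(\mathbb Z/N\mathbb Z)^p$. The zero class consists of the vertices. Two distinct points of the same class lie in opposite facets of the cube, so their smallest faces are disjoint.

For (iii), the affine function interpolating $h_a$ at $2j-1$ and $2j$ is a minorant. Hence every $h_a$ has a $\{0,2j-1,2j,N\}$-system. These sets cover $Y$ as $j$ runs from $1$ to $\lfloor N/2\rfloor$. □

**Corollary 3.1** *Every problem* (2) *satisfying* (A1)–(A3) *can be rewritten with convex $C^1$ functions and one additional continuous variable, so that* (A1)–(A3) *still hold. The feasible points $(x,y)$, the optimal points $(x,y)$ and the optimal value are unchanged. If $Y\subset\{0,1\}^p$, no additional variable or constraint is needed.*

*Proof* On $X\times Y$, write $f=\max_jF_j$ and $g_i=\max_jG_{ij}$ as in Theorem 3.1. Minimize $\eta$ subject to $F_j\le\eta$ and $G_{ij}\le0$, where $\eta$ ranges over a compact interval containing $f(X\times Y)$ in its interior. In the binary case, each function is simply replaced by one smooth function. □

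The next theorem reduces the existence of a single smooth replacement to pure integer problems. For those, a criterion is given in [12].

**Theorem 3.2** *Under* (A1) *and* (A2), *the following are equivalent:*

(a) *$\tau(f)=1$ for every choice of the compact convex set $X$;*

(b) *for every closed ball $B$ and every $a\in\mathbb R^n$, the function $h_a$ in* (3) *agrees on $Y$ with a convex $C^1$ function on $\mathbb R^p$.*

*Proof* Assume (a), and let $F$ be convex, $C^1$ and equal to $f$ on $B\times Y$. The function $y\mapsto\min_{x\in B}(F(x,y)-\langle a,x\rangle)$ is convex and equals $h_a$ on $Y$. At every point it is touched from above by a differentiable function, so it is differentiable.

Assume (b). The tangents of the interpolant at the points of $Y$ form a $Y$-system, because a tangent that is exact at $y$ is the tangent at $y$. Lemma 3.1(ii) gives (a). □

We turn to lower bounds. Let $h\in\mathbb R^Y$. We say that $w\in Y$ is *tied* to $v\in Y$ if there are convex weights $(\mu_y)_{y\in Y}$ with
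$$\mu_v>0,\qquad w=\sum_y\mu_yy,\qquad h(w)=\sum_y\mu_yh(y).$$
A minorant exact at $w$ is then exact wherever $\mu_y>0$. Two points *clash* for $h$ if they are tied to a common point and no minorant is exact at both. A clash persists if we add an affine function to $h$, multiply $h$ by a positive number, translate the data, or extend $h$ to a larger finite set.

The simplest clashes come from a kink. Let $Y=\{0,\dots,N\}^p$, and let $R\subset[0,N]^p$ be a box with integer vertices that is cut into two boxes $R_1,R_2$ by a hyperplane $y_i=s$, $s\in\mathbb Z$. Then:

(K) *If $h$ equals an affine function plus a positive multiple of $|y_i-s|$ on $Y\cap R$, then every point of $Y\cap\operatorname{int}R_1$ clashes with every point of $Y\cap\operatorname{int}R_2$.*

Indeed, both points are tied to a common vertex of $R_1$ and $R_2$. A minorant exact at an interior point of $R_j$ must be the affine piece of $h$ on $R_j$, and the two pieces differ.

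**Lemma 3.2** *Let $G_1,\dots,G_k$ be a smooth description of $f$, and let $a\in\mathbb R^n$. Suppose that, for each $y\in Y$, the function $f(\cdot,y)-\langle a,\cdot\rangle$ has a unique minimizer $x(a,y)$ on $\mathbb R^n$, and that $x(a,y)\in\operatorname{int}X$. Put*
$$z(a,y):=\big(x(a,y),\,y,\,f(x(a,y),y)\big),$$
$$I(a,y):=\{i:G_i(z(a,y))=0,\ \partial_\eta G_i(z(a,y))<0\}.$$
*Then:*

(i) *$I(a,y)\ne\emptyset$;*

(ii) *$I(a,w)\cap I(a,w')=\emptyset$ if $w$ and $w'$ clash for $h_a$;*

(iii) *if $y\in\operatorname{int}\operatorname{conv}Y$, then $I(a,y)=\{i:G_i(z(a,y))=0\}$.*

*Proof* (i) For fixed $y$, the point $z(a,y)$ minimizes $\eta-\langle a,x\rangle$ subject to $x\in X$ and all $G_i\le0$. By (D2) the KKT conditions hold. Their $\eta$-component reads $1+\sum_i\lambda_i\partial_\eta G_i(z(a,y))=0$, where $\lambda\ge0$ is supported on the active constraints.

(ii) Let $w$ be tied to $v$ with weights $\mu_y$, and put $x:=\sum_y\mu_yx(a,y)$. Then
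$$f(x,w)\le\sum_y\mu_yf(x(a,y),y)=h_a(w)+\langle a,x\rangle\le f(x,w).$$
Thus $x=x(a,w)$ and $z(a,w)=\sum_y\mu_yz(a,y)$.

Suppose that $w'$ is also tied to $v$ and that $i\in I(a,w)\cap I(a,w')$. By Lemma 2.1, $G_i$ has the same tangent at $z(a,w)$, $z(a,v)$ and $z(a,w')$. Write this tangent as a positive multiple of $\langle a',x\rangle+\ell(y)-\eta$. It is nonpositive on the graph of $f$ over $X\times Y$ and vanishes at $z(a,w)$ and $z(a,w')$. Since $x(a,w)\in\operatorname{int}X$, assumption (A2) gives $a'=a$. Hence $\ell$ is a minorant of $h_a$ exact at $w$ and $w'$, and these points do not clash.

(iii) Let $T$ be the tangent of an active $G_i$ at $z(a,y)$. By (D1), $\partial_\eta T\le0$. If $\partial_\eta T=0$, then $T$ is an affine function of $(x,y)$ that is nonpositive on $X\times\operatorname{conv}Y$ and vanishes at an interior point. Then $T\equiv0$, so $G_i\ge0$, contrary to (D2). □

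We next construct many points that clash pairwise. For an integer $L\ge2$, let
$$W_L:=\{w\in\{0,\dots,L-1\}^p:\max_iw_i=L-1\},\qquad\#W_L=L^p-(L-1)^p.$$

**Lemma 3.3** *There is a polyhedral convex function $c_L$ on $\mathbb R^p$ such that any two distinct points of $W_L$ clash for the restriction of $c_L$ to $\{0,\dots,L\}^p$.*

*Proof* Put $M:=pL^2$ and $h^0(y):=M+|y|^2$. For $w\in W_L$, choose an index $j(w)$ with $w_{j(w)}=L-1$, and define
$$M_w:=M-\sum_iw_i(w_i+1)>0,\qquad\ell_w(y):=\sum_i(2w_i+1)y_i+\frac{M_w}{L}\,y_{j(w)}.$$
For $y\in\{0,\dots,L\}^p$ one has
$$h^0(y)-\ell_w(y)=\sum_i(y_i-w_i)(y_i-w_i-1)+M_w\Big(1-\frac{y_{j(w)}}L\Big)\ge0.\tag{4}$$
Equality holds exactly when $y\in w+\{0,1\}^p$ and $y_{j(w)}=L$. Let $c_L:=\max_{w\in W_L}\ell_w$ and
$$V_w:=\{v\in w+\{0,1\}^p:\ v_i=0\text{ if }w_i=0,\ \ v_i=L\text{ if }w_i=L-1\}.$$
Then $c_L=\ell_w=h^0$ on $V_w$, and $c_L(0)=\ell_w(0)=0$. The point $w+w/(L-1)$ lies in the relative interior of $\operatorname{conv}V_w$. Therefore
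$$w=\frac1L\cdot0+\sum_{v\in V_w}\mu_vv,\qquad\mu_v>0,\qquad\sum_{v\in V_w}\mu_v=1-\frac1L.\tag{5}$$
Convexity gives $c_L(w)=\ell_w(w)$. So $w$ is tied to $0$, and a minorant exact at $w$ equals $h^0$ on $V_w$.

Suppose that a minorant $\ell$ is exact at distinct points $w,w'\in W_L$, say with $w_i>w_i'$. As $w_i>0$ and $w_i'<L-1$, there are $v\in V_w$ and $v'\in V_{w'}$ with $v_i=w_i+1$ and $v'_i=w'_i$. Then $v_i-v'_i\ge2$. With $e_i$ the $i$th unit vector, we obtain
$$h^0(v)+h^0(v')=\ell(v-e_i)+\ell(v'+e_i)\le h^0(v-e_i)+h^0(v'+e_i)<h^0(v)+h^0(v'),$$
a contradiction. □

A continuous variable lets us switch such configurations on by arbitrarily small perturbations. All the constraints that they require must then be active in the limit.

**Theorem 3.3** *Let $Y=\{0,\dots,N\}^p$ with $N\ge2$, and let $X=[-2,2]^n$.*

(i) *For every $n\ge0$, the function $f(x,y)=|x|^2/2+c_N(y)$ has $\sigma(f)\ge N^p-(N-1)^p$.*

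(ii) *For $n\ge1$ and every integer $L$ with $2\le L\le N$, some $f$ satisfying* (A1), *with $C^\infty$ sections, has*
$$\sigma(f)\ge\lfloor N/L\rfloor^p\big((L-1)^p-(L-2)^p\big).$$

*Proof* Part (i) follows from Lemmas 3.2 and 3.3 with $a=0$. We prove (ii) in three steps.

*Step 1: a general construction.* Take finitely many convex functions $\kappa_j:\mathbb R^p\to\mathbb R$ and nonnegative $C^\infty$ functions $\theta_j$ on $\mathbb R^n$, each $\theta_j$ being bounded together with its first two derivatives. For $\varepsilon>0$, define
$$\phi(a,y):=-\frac{|a|^2}2+\varepsilon\sum_j\theta_j(a)\kappa_j(y),\qquad f(x,y):=\max_{a\in\mathbb R^n}\big(\langle a,x\rangle+\phi(a,y)\big).\tag{6}$$
The function $f$ is finite, and it is convex as a supremum of convex functions.

For small $\varepsilon$, the Hessian of $-\phi(\cdot,y)$ is at least half the identity for every $y\in Y$. The gradient of $-\phi(\cdot,y)$ is then a diffeomorphism, and its conjugate $f(\cdot,y)$ is $C^\infty$. This conjugate is real analytic if all $\theta_j$ are. The function $f(\cdot,y)-\langle a,\cdot\rangle$ has minimum $\phi(a,y)$, attained only at $x(a,y)=-\nabla_a\phi(a,y)$.

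After decreasing $\varepsilon$, we have $x(a,y)\in\operatorname{int}X$ for $|a|<1$ and $y\in Y$. For these $a$, one has $h_a=\phi(a,\cdot)$ on $Y$, and Lemma 3.2 applies to any smooth description of $f$. Lemma 3.2(iii) and the continuity of $z(\cdot,w)$ give
$$I(a',w)\subset I(a,w)\quad\text{for all }w\in Y\cap\,]0,N[^p\text{ and all }a'\text{ near }a.\tag{7}$$

*Step 2: the data.* Put $r:=\lfloor N/L\rfloor$, and divide $[0,rL]^p$ into $r^p$ cubes $b+[0,L]^p$. Let $\kappa_1,\dots,\kappa_D$ list the functions $|y_i-sL|$, for $1\le i\le p$ and integers $0<s<r$, and the functions $c_L(y-b)$, one for each cube. Let $U$ consist of the points of $b+W_L$ interior to their cube, over all cubes. Then
$$\#U=r^p\big((L-1)^p-(L-2)^p\big).$$

Let $E$ be the set of points
$$a=(t_1+\dots+t_D,0,\dots,0),\qquad t_j\in\{0\}\cup\{3^{-(j+D\nu)}:\nu=0,1,\dots\}.$$
These points have $|a|<1$, and the ternary expansion of $a_1$ determines every $t_j$. The set $Z_j:=\{a\in E:t_j=0\}$ is compact. Choose a $C^\infty$ function $\theta_j\ge0$ whose zero set is $Z_j$ and which is constant outside a ball. Write $J(a):=\{j:\theta_j(a)>0\}$. For every $a\in E$ and every $j$, there are points $a'\in E$ arbitrarily close to $a$ with $J(a')=J(a)\cup\{j\}$.

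*Step 3: counting.* Fix a smooth description of the resulting $f$. We claim that
$$\#\bigcup_{w\in U\cap R}I(a,w)\ \ge\ \#(U\cap R)\tag{8}$$
whenever $R$ is a box formed by some of the cubes, $a\in E$, and every $\kappa_j$ with $j\in J(a)$ is affine on $R$. We use induction on the number of cubes in $R$.

If $R=b+[0,L]^p$, let $j$ be the index of $c_L(y-b)$. Otherwise, let $j$ be the index of a function $|y_i-sL|$ whose kink cuts $R$ into two boxes $R_1,R_2$. Choose $a'\in E$ satisfying (7), with $J(a')=J(a)\cup\{j\}$. On $Y\cap R$, the function $h_{a'}$ is an affine function plus a positive multiple of $\kappa_j$.

In the first case, the sets $I(a',w)$ for $w\in U\cap R$ are nonempty and pairwise disjoint, by Lemmas 3.2 and 3.3. In the second case, the induction hypothesis applies to $(R_1,a')$ and $(R_2,a')$. The two resulting unions are disjoint by (K) and Lemma 3.2(ii). In both cases (7) yields (8).

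Taking $a=0$ and $R=[0,rL]^p$ proves (ii). □

Let $s_n(N,p)$ be the maximum of $\sigma(f)$ over all $X\subset\mathbb R^n$ and $f$ satisfying (A1) and (A2) with $Y=\{0,\dots,N\}^p$.

**Corollary 3.2** *Let $N\ge2$ and $p\ge1$. For all $n\ge0$,*
$$N^p-(N-1)^p\le s_n(N,p)\le N^p-1.$$
*In particular, $s_n(2,p)=2^p-1$, and $s_n(N,p)/N^p\to1$ as $p\to\infty$ for fixed $N$. For $n\ge1$, one also has*
$$s_n(N,p)\ge N^p/13\qquad\text{and}\qquad s_n(N,1)=\lfloor N/2\rfloor.$$
*The same statements hold with $\tau$ in place of $\sigma$.*

*Proof* Theorems 3.1 and 3.3, with $L=2$ when $p=1$, give everything except the bound $N^p/13$. If $N<8p$, then
$$N^p-(N-1)^p\ge(1-e^{-1/8})N^p>N^p/13.$$
If $N\ge8p$, take $r:=\lfloor N/(4p)\rfloor\ge2$ and $L:=\lfloor N/r\rfloor$. Then $4p\le L<6p$ and $\lfloor N/L\rfloor\ge r>N/(L+1)$. Theorem 3.3(ii) gives
$$\frac{s_n(N,p)}{N^p}\ge\frac p{L+1}\Big(1+\frac3{L-2}\Big)^{-(p-1)}\ge\frac{e^{-3/4}}6>\frac1{13}.\qquad\square$$

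The proof of Theorem 3.3(ii) uses zero sets with many nested levels of accumulation. For analytic data the number of levels is limited by $n$, and for $p=1$ this determines the answer.

**Theorem 3.4** *Let $Y=\{0,\dots,N\}$ with $N\ge2$, and assume* (A1) *and* (A2). *If every section of $f$ is real analytic or semialgebraic on $\mathbb R^n$, then*
$$\sigma(f)\le\tau(f)\le\min\{2^{n+1},\lfloor N/2\rfloor\}.$$
*For all $n\ge0$ and $N\ge2$, equality holds throughout for $X=[-2,2]^n$ and some $f$ with real analytic sections.*

*Proof* For the upper bound it suffices, by Theorem 3.1(iii), to prove $\tau(f)\le2^{n+1}$. We use the o-minimal structure $\mathbb R_{\rm an}$ [17]. Semialgebraic functions and restrictions of analytic functions to closed balls are definable in it, and definability is preserved by first-order operations. A nonempty definable set $S$ satisfies $\dim(\operatorname{cl}S\setminus S)<\dim S$.

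In particular, each function $a\mapsto h_a(y)$, $y\in Y$, is definable. So are the finitely many level sets of the map
$$K(a):=\{y\in\{1,\dots,N-1\}:h_a(y-1)+h_a(y+1)>2h_a(y)\}.$$
Put $T_n:=\mathbb R^n$. Recursively, let $T_{d-1}$ be the set of points of $T_d$ at which the restriction of $K$ to $T_d$ is not locally constant. It is definable and is contained in the union of the sets $\operatorname{cl}S\setminus S$, where $S$ runs over the level sets of that restriction. Hence $\dim T_d\le d$ for $0\le d\le n$, and $T_{-1}=\emptyset$.

For $e\in\{0,\dots,N-1\}$, let $\ell_{a,e}$ be the minorant interpolating $h_a$ at $e$ and $e+1$. Let $\pi_e(a)\in\{0,1\}$ be the parity of $\#(K(a)\cap[1,e])$. If $\ell_{a,e}\ne\ell_{a,e'}$ and their contact sets meet, then they are adjacent pieces of the piecewise affine interpolant of $h_a$. In that case $\pi_e(a)\ne\pi_{e'}(a)$.

For $0\le d\le n$ and $b\in\{0,1\}$, put
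$$P^b_{d,e}:=\{a\in T_d\setminus T_{d-1}:\pi_e(a)=b\},$$
$$C^b_{d,e}:=\{a\in\mathbb R^n:\operatorname{dist}(a,P^b_{d,e})\le\operatorname{dist}(a,P^{1-b}_{d,e})\}.$$
The sets $C^0_{d,e}$ and $C^1_{d,e}$ are closed and cover $\mathbb R^n$. By local constancy, each point of $P^{1-b}_{d,e}$ has positive distance from $P^b_{d,e}$. Thus $C^b_{d,e}\cap P^{1-b}_{d,e}=\emptyset$.

For $\beta=(\beta_0,\dots,\beta_n)\in\{0,1\}^{n+1}$, define the compact set
$$\mathcal L_\beta:=\Big\{(a,\ell_{a,e}):0\le e<N,\ a\in A\cap\bigcap_{d=0}^nC^{\beta_d}_{d,e}\Big\}.$$
Each $a$ lies in some $T_d\setminus T_{d-1}$, and all indices $e$ used with this $a$ have $\pi_e(a)=\beta_d$. The corresponding minorants are therefore compatible. Every pair $(a,\ell_{a,e})$ with $a\in A$ belongs to some $\mathcal L_\beta$. Applying Lemma 3.1(i) to the nonempty sets $\mathcal L_\beta$ gives $\tau(f)\le2^{n+1}$.

For sharpness, put $r:=\min\{2^{n+1},\lfloor N/2\rfloor\}$ and $U:=\{1,3,\dots,2r-1\}$. For $0\le j\le n$, let $\kappa_j(y):=\sum_t|y-t|$, where $t$ runs over the odd multiples of $2^{n+1-j}$ in $]0,2r[$. Use (6) with $\theta_0:=1$ and $\theta_j(a):=\sin^2a_j$ for $j\ge1$. The sections of $f$ are analytic. Fix a smooth description of $f$.

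Call a maximal subinterval of $[0,2r]$ on which $\kappa_0,\dots,\kappa_j$ are affine a *$j$-interval*. We show by downward induction on $j$ that (8) holds for every $j$-interval $R$ and every $a$ with $|a|<1$ whose nonzero coordinates are exactly $a_1,\dots,a_j$.

An $n$-interval contains one point of $U$, so the case $j=n$ follows from Lemma 3.2(i). For $j<n$, give $a_{j+1}$ a small nonzero value to obtain $a'$ satisfying (7). The interval $R$ consists of one or two $(j+1)$-intervals, and the induction hypothesis applies to them at $a'$. If there are two, their index sets are disjoint by (K) and Lemma 3.2(ii). Now (7) gives (8).

Finally, $[0,2r]$ consists of one or two $0$-intervals. The same disjointness argument at $a=0$ gives $\sigma(f)\ge\#U=r$. □

**Remark 3.1** Theorem 3.2 has no analogue for two functions. If $Y=\{0,\dots,N\}$, every $h_a$ is a maximum of two convex $C^1$ functions on $Y$, by Theorem 3.4 with $n=0$. Nevertheless, $f$ may need $\lfloor N/2\rfloor$ functions already for $n=1$.

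Our last result shows that auxiliary continuous variables cannot remove the exponential dependence on $p$.

**Theorem 3.5** *Let $Y=\{0,\dots,N\}^p$ with $N\ge2$. There is a polyhedral convex function $f:\mathbb R^p\to\mathbb R$ with the following property. Let $d\ge0$, and let $G_1,\dots,G_k$ be convex $C^1$ functions of $(y,\eta,u)\in\mathbb R^p\times\mathbb R\times\mathbb R^d$. Suppose that for every $y\in Y$,*
$$f(y)\le\eta\iff\text{some }u\text{ satisfies }G_i(y,\eta,u)\le0\text{ for all }i,$$
*and that some $(\eta,u)$ makes all $k$ inequalities strict. Then*
$$k(k+p+1)\ge N^p-(N-1)^p.$$

*Proof* We use the notation of Lemma 3.3 with $L=N$, and write $W:=W_N$. Let $t(w)$ be the coordinatewise largest point of $V_w$. It is obtained by adding one to each nonzero coordinate of $w$, so $t(w')\le t(w)$ if and only if $w'\le w$.

For $w\in W$ and a cost function $h$ on $Y\setminus\{0\}$, consider the linear program
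$$\min\Big\{\sum_{v\in Y\setminus\{0\}}\mu_vh(v):\ \mu\ge0,\ \sum_v\mu_vv=w\Big\}.\tag{9}$$
Its feasible set is a rational polytope. For $h=h^0$, relations (4) and (5) show that the optimal solutions are the feasible $\mu$ supported where $\ell_w=h^0$. Each of them has total mass $1-1/N$ and is supported on points $v\le t(w)$. The optimal solution in (5) gives $t(w)$ a weight $\delta_w>0$.

Obtain $h$ from $h^0$ by lowering the value at each $t(w)$ by $\varepsilon_w>0$. We require that
$$\delta_w\varepsilon_w>\sum_{w'\in W,\ w'\le w,\ w'\ne w}\varepsilon_{w'}\qquad(w\in W),\tag{10}$$
and that the $\varepsilon_w$ are so small that, in each program (9), every optimal vertex for $h$ is optimal for $h^0$. These requirements hold on a nonempty open set. We may therefore take the $\varepsilon_w$ algebraically independent over $\mathbb Q$.

Let $\mu^w$ be an optimal vertex of (9), and let $\gamma_w$ be the optimal value. Then
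$$\gamma_w=\ell_w(w)-\sum_{w'\in W,\ w'\le w}\mu^w_{t(w')}\varepsilon_{w'}.$$
Here $\mu^w_{t(w)}>0$, since otherwise the solution in (5) would be cheaper by (10). This system is rational and triangular with nonzero diagonal. Hence the numbers $\gamma_w$ are algebraically independent as well.

By duality there are $b_w\in\mathbb R^p$ with $\langle b_w,v\rangle\le h(v)$ on $Y\setminus\{0\}$ and $\langle b_w,w\rangle=\gamma_w$. Define $f:=\max_{w\in W}\langle b_w,\cdot\rangle$. Then $f(0)=0$, and sublinearity gives
$$\gamma_w\le f(w)\le\sum_v\mu^w_vf(v)\le\sum_v\mu_v^wh(v)=\gamma_w.\tag{11}$$

Now let $G_1,\dots,G_k$ be as in the statement. For each $v\in Y$, choose a feasible point $z_v=(v,f(v),u_v)$. Put
$$\Lambda:=\Big\{\lambda\in\mathbb R^k_+:\ \lambda_iG_i(z_0)=0\ \ \forall i,\quad\sum_i\lambda_i\nabla_{(\eta,u)}G_i(z_0)=(-1,0)\Big\}.$$
We claim that
$$\gamma_w=\max_{\lambda\in\Lambda}\sum_i\lambda_i\langle\nabla_yG_i(z_0),w\rangle\qquad(w\in W).\tag{12}$$
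The point $z:=z_0/N+\sum_v\mu^w_vz_v$ is feasible, and by (11) it has the form $(w,\gamma_w,u)$. For every $\lambda\in\Lambda$,
$$0\ge\sum_i\lambda_iG_i(z)\ge\sum_i\lambda_i\langle\nabla G_i(z_0),z-z_0\rangle=\sum_i\lambda_i\langle\nabla_yG_i(z_0),w\rangle-\gamma_w.\tag{13}$$
Moreover, $z$ minimizes $\eta$ among the feasible points with $y=w$. The Slater condition provides a KKT multiplier $\lambda$ at $z$. If $\lambda_i>0$, then by Lemma 2.1 the function $G_i$ vanishes at $z_0$ and has the same tangent at $z_0$ and $z$. Thus $\lambda\in\Lambda$, and (13) holds with equality. This proves (12).

The set $\Lambda$ consists of the nonnegative solutions of a consistent linear system in $k$ unknowns. We may retain at most $k$ of its equations, which involve at most $k(k+1)$ coefficients, including the right-hand sides. The vectors $\nabla_yG_i(z_0)$ have $kp$ entries. Each maximum in (12) is attained at a vertex of $\Lambda$. By Cramer's rule, all $\gamma_w$ therefore lie in a field generated over $\mathbb Q$ by $k(k+p+1)$ numbers. Comparing transcendence degrees gives $k(k+p+1)\ge\#W$. □

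**Remark 3.2** The upper bounds are existence statements. We do not claim that the smooth functions are cheap to evaluate or that they preserve the continuous relaxation. The lower bounds concern exact descriptions of an epigraph over the discrete assignments. They do not apply to reformulations that preserve only the optimum of one objective.

## 4 Conclusions

With finitely many discrete assignments, the partially differentiable convex MINLPs of [4] can all be rewritten exactly as smooth convex MINLPs satisfying the Slater condition. The difference between the two classes lies in the number of constraints. For binary variables there is no difference. For variables in $\{0,\dots,N\}^p$ with $N\ge2$ and at least one continuous variable, a single epigraph can require a number of smooth constraints of order $N^p$ in the original variables, and this order always suffices.

Two quantitative questions remain open. The first is the best constant in the bound $\Theta(N^p)$ for fixed $p\ge2$ and large $N$. The second is the true worst case with auxiliary continuous variables, where Theorem 3.5 gives only about the square root of $N^p-(N-1)^p$.
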